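# Out of Support, by How Much? The Order of an Unsupported Instruction in In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In-Context Learning (ICL) is often used with instructions that pretraining never paired with the intended task. Existing theory bounds the model's error on such prompts by a transport term that grows with embedding distance and need not decrease as demonstrations are added. We ask how much freedom the supported prompts actually leave.

We attach to every instruction an *order* $k\in\{1,2,\dots,\infty\}$, computed by linear algebra from the supported instructions alone. Suppose two analytic Transformers, of any depth and width and with normalization and rotary positions allowed, agree on the supported prompts. Then they differ by $O(n^{-k})$ when an instruction of finite order $k$ follows $n$ supported demonstrations. The exponent is sharp for every such instruction, and the bound is stable under approximate agreement. Earlier sensitivity bounds give exponent one, whereas every $k$ occurs, already for binary instructions of length $O(\log k)$.

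When every slot is unsupported, order two is the threshold for the discrepancy to vanish. For periodic positions and no square-root normalization, a prompt is determined exactly if and only if all its instructions have infinite order.

## 1 Introduction

ICL adapts a pretrained language model through an instruction and a few demonstrations, and is commonly modeled as Bayesian inference over a latent task (Xie et al., 2022). Tong, Zeng and Zhang (2026), henceforth TZZ, extend this account to *unsupported* instructions. They continue the Bayesian predictor analytically along an embedding path and prove that, for a shared instruction, the continued predictor converges exponentially. Their bound for the model itself has an additional transport error, equal to the error on supported prompts plus a multiple of the path length. The off-support values are treated as a choice made by the model.

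Consider three unsupported instructions:

- *classify sentimnet*, which contains a token never seen with the task;
- 1100, when the other five arrangements of two ones and two zeros are supported;
- *identify sentiment*, when *classify sentiment*, *classify tone* and *identify tone* are supported.

Each is one or two tokens away from a supported instruction. Yet after $n$ supported demonstrations, two Transformers that agree on the support can differ by about $1/n$ on the first and only $1/n^2$ on the second. On the third, their difference decays faster than every power of $n$.

This leads to our first question: *At what rate do demonstrations remove the freedom that pretraining leaves at a given unsupported instruction?* The third example suggests another: *For which instructions does pretraining leave no freedom at all?*

**Our Contributions.** One invariant answers both questions.

- **The sharp rate for every instruction (Section 3.1).** After $n$ supported slots, $r$ instructions of order $k$ create a worst-case discrepancy of $\Theta(rn^{-k})$, for $r$ up to a power of $n$.
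- **Prompts without supported slots (Sections 3.2–3.3).** Order at least two forces asymptotic agreement, for repeated and varying instructions alike. Infinite order characterizes exact agreement.
- **Which orders occur (Section 4).** The order is efficiently computable and can be exponential in the instruction length. We also apply it to composed tasks.

## 2 Problem Setup

**Latent Task Model.** Let $\mathcal V$ be a finite instruction vocabulary, including padding, and let $\mathcal S$ be a disjoint finite state space. The tasks are finitely many distinct maps $f_t:\mathcal S\to\mathcal S$, and every input has positive probability. Fix a target task $t^*$, its set $I\subseteq\mathcal V^L$ of supported instructions, and an anchor $i_0\in I$.

**Prompt Formats.** A *prompt* is a token sequence
$$z=(i_1,x_1,y_1,\dots,i_N,x_N,y_N,i_{N+1},x_{\rm query}),\qquad N\ge0,$$
with $i_J\in\mathcal V^L$ and $y_J=f_{t^*}(x_J)$. It has $N+1$ slots, and a complete slot has $m=L+2$ tokens. Let $\mathcal D$ be the set of prompts whose instructions all lie in $I$. This is format 5 of TZZ. Their formats 4, 6 and 7 have repeated, varying and occasional unsupported instructions, respectively.

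**Networks.** A start token occupies position $0$. A *network* has finitely many layers
$$h_j^0=e(z_j,j\theta),\qquad 
h_j^{\ell}=\Phi_\ell\!\left(h_j^{\ell-1},\ \frac{\sum_{l\le j}\exp\big((h_j^{\ell-1})^{\top}A_\ell h_l^{\ell-1}\big)\,h_l^{\ell-1}}{\sum_{l\le j}\exp\big((h_j^{\ell-1})^{\top}A_\ell h_l^{\ell-1}\big)}\right),\tag{1}$$
and outputs one coordinate of the final state at the last position. Here $\theta$ is a vector of frequencies, each $e(a,\cdot)$ is a trigonometric polynomial, and each $\Phi_\ell$ is real analytic on the whole space.

Since $\Phi_\ell$ can carry coordinates forward, (1) covers multiple heads, residual connections, rotary positions, GELU and SiLU layers, and LayerNorm or RMSNorm with a positive stabilizer. Sums and products of networks are networks.

Let $d$ be the number of frequencies outside $2\pi\mathbb Q$. A network is *periodic* if $d=0$. It is *root-free* if each $\Phi_\ell$ is a finite formula in sums, products, real entire functions, and quotients whose denominators do not vanish at real inputs. Of the components above, this excludes only normalization.

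A model $M$ is a softmax of networks. Our upper bounds concern an arbitrary network $F$, the main examples being
$$F(z)=M(y\mid z)-M'(y\mid z)\qquad\text{and}\qquad F(z)=M(y\mid z)-p(y\mid x_{\rm query},t^*).$$
Our lower bounds construct a network $G$ that vanishes on $\mathcal D$. Logits are bounded, so adding $G$ to a logit of any model $M$ gives a model that agrees with $M$ on $\mathcal D$ and differs from it by $\Theta(|G|)$ elsewhere.

**Counters and Order.** A function $Q:\mathcal V^{\le L}\to\mathbb R$ is a *counter of degree $0$* if it is constant. It is a *counter of degree $k\ge1$* if it is constant on $I$ and
$$Q(pa)=Q(p)+Q_{|p|,a}(p)\qquad(|p|<L,\ a\in\mathcal V),\tag{2}$$
where every increment $Q_{s,a}$ is a counter of degree $k-1$. The *order* of an instruction is
$$\operatorname{ord}(\tilde\imath)=\min\{k:\ Q(\tilde\imath)\ne Q(i_0)\text{ for some counter }Q\text{ of degree }k\},$$
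with $\min\emptyset=\infty$. Supported instructions have infinite order.

The counters of degree $k$ form a vector space that increases with $k$. Degrees add under multiplication, by induction, because $QQ'$ has increments $Q_{s,a}Q'+QQ'_{s,a}+Q_{s,a}Q'_{s,a}$.

Counters of degree one are additive scores. Hence $\operatorname{ord}(\tilde\imath)\ge2$ exactly when the one-hot encoding of $\tilde\imath$ lies in the affine span of those of $I$. In the second example above, $1100=1010+0101-0011$, so the order is at least two. The number of ones is a counter of degree one, so the indicator of starting with 11 is a counter of degree two. The order is therefore two.

**Table 1.** Worst-case discrepancy between models that agree on $\mathcal D$. The last column concerns periodic root-free models.

| Order | Format 7: $r$ unsupported slots after $n$ supported ones | Formats 4 and 6, as $N\to\infty$ | Exactly zero? |
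|---|---|---|---|
| $1$ | $\Theta(r/n)$ | need not vanish | no |
| $2\le k<\infty$ | $\Theta(r/n^k)$ | tends to $0$ | no |
| $\infty$ | below every power of $1/n$ | tends to $0$ | yes |

## 3 ICL with Unsupported Instructions of a Given Order

### 3.1 Mixed Supported and Unsupported Instructions (Format 7)

**Theorem 3.1 (Sharp transport bound).** *Let $k\ge1$ be an integer.*

*(a) For every network $F$ there are $C,c>0$ with the following property. Let $z$ be a prompt with $N$ demonstrations, of which the first $n\ge1$ carry supported instructions. Suppose $z$ contains $r\le cn^{1/(d+1)}$ unsupported instructions, all of order at least $k$. Then*
$$|F(z)|\le C^r\varepsilon+C\,r\,n^{-k},$$
*where $\varepsilon$ is the maximum of $|F|$ over prompts in $\mathcal D$ that share the first $n$ slots of $z$ and have at most $N+n$ demonstrations.*

*(b) If $\operatorname{ord}(\tilde\imath)=k$, there are $c>0$ and a periodic root-free network $G$ vanishing on $\mathcal D$ such that $|G(z)|\ge c\,rn^{-k}$ whenever $z$ consists of $n$ supported slots followed by $r\le n$ slots carrying $\tilde\imath$.*

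The architecture and weights affect the constants and the admissible range of $r$, but not the exponent. The reason is that, after a long prefix, an interaction among $j$ tokens has size $O(n^{-j})$. Interactions within one instruction can be reproduced by interactions across several supported instructions. The order is the first degree at which this fails. See Appendices B.1–B.4 for the proof.

**Remark 3.2.** Suppose the first $n$ demonstrations exclude every competing task, and let $\varepsilon_0$ be the gap between $M$ and the Bayes predictor on supported prompts. Part (a) gives
$$|M(y\mid z)-p(y\mid x_{\rm query},t^*)|\le C^r\varepsilon_0+Crn^{-k}.$$
This bound uses no reference extension or embedding path.

### 3.2 Repeated or Varying Unsupported Instructions (Formats 4 and 6)

**Theorem 3.3 (Threshold at order two).** *If a network $F$ vanishes on $\mathcal D$, then $F(z)\to0$ as $N\to\infty$, uniformly over prompts whose instructions all have order at least two. If $\operatorname{ord}(\tilde\imath)=1$, some periodic root-free network vanishes on $\mathcal D$ and is bounded away from zero on prompts that carry $\tilde\imath$ in every slot.*

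For the reference predictor of TZZ, a repeated instruction has bounded cost, while varying instructions can accumulate cost. For what the support forces on a Transformer, the dividing line is instead the order.

### 3.3 Instructions That the Support Determines

**Theorem 3.4 (Exact identification).** *For a prompt $z$, the following are equivalent.*

1. *Every periodic root-free network that vanishes on $\mathcal D$ vanishes at $z$.*
2. *Every instruction in $z$ has infinite order.*

The theorem includes $N=0$. In the third example of the introduction, the supported few-shot prompts determine the zero-shot response to *identify sentiment*. The proof uses analytic continuation in the number of demonstrations (Appendix B.6).

## 4 Factors Governing Generalization Beyond Pretraining

### 4.1 Which Orders Occur

A *word lattice* is a layered directed graph with one source and one sink, in which every edge lies on a source–sink path of length $L$. Edges carry tokens, and edges leaving the same vertex carry distinct tokens. Its *words* are the labels of its source–sink paths. Write $\chi(p)$ for the edge-incidence vector of the path from the source labeled $p$.

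We say that $I$ *spans* the lattice if every $i\in I$ is one of its words and the vector of every word lies in the affine span of $\{\chi(i):i\in I\}$. By duality, the latter means that any edge weights with constant total on $I$ have the same total on all words.

**Proposition 4.1.**

*(a) The order can be computed with a number of arithmetic operations polynomial in $L$ and $|I|$. If finite, it is at most $L(|I|+1)$.*

*(b) For every $k\ge1$ there is a binary instance of order exactly $k$ with $L=2\lceil\log_2(k+2)\rceil+2$ and $|I|=4k-2$.*

*(c) Every word of a lattice spanned by $I$ has infinite order. Conversely, the instructions of infinite order are the words of one such lattice.*

By (b), a single instruction can have discrepancy $n^{-2^{\Omega(L)}}$ without being determined. By (c), the word $0^L$ and its $L$ one-token variants give infinite order to all $2^L$ binary instructions.

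### 4.2 Tasks Beyond the Pretraining Task Support

Consider $K$-step plans over a library $\mathcal T$ of bijective subtasks. A *trace* is a word $x^{(0)}t_0x^{(1)}\cdots t_{K-1}x^{(K)}$ with $x^{(s+1)}=f_{t_s}(x^{(s)})$. A *context* is a concatenation of traces, each followed by two separator tokens. Let $\Pi$ consist of one reference plan and all plans that differ from it in one step.

**Corollary 4.2.** *Suppose two periodic root-free models agree on all prefixes of contexts built from the $1+K(|\mathcal T|-1)$ plans in $\Pi$. Then they agree on all prefixes of contexts built from all $|\mathcal T|^K$ plans.*

The hypothesis allows different plans within one context, just as format 5 allows different instructions.

## 5 Conclusion

The freedom that pretraining leaves at an unsupported instruction is measured by its order, which depends only on the supported instructions. The order is the exact exponent at which demonstrations remove that freedom. It also decides whether fully unsupported prompts are determined asymptotically and, for periodic root-free models, whether they are determined exactly.

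## A Related Work

**Sensitivity bounds stop at exponent one.** Hahn (2020) shows that changing one token changes a soft-attention output by $O(1/n)$. Xiang (2026) proves a causal version with logarithmic factors for changes at the start of the context. These bounds compare two nearby prompts, and the case $k=1$ of Theorem 3.1 is of this kind. Higher exponents come from comparing the test prompt with signed combinations of supported prompts.

**Off-support guarantees usually assume structure.** Dong and Ma (2023) study additive models. Ahuja and Mansouri (2024) prove compositional generalization for limited-capacity architectures, and Chang et al. (2025) analyze learners that substitute equivalent fragments. Konda (2026) recovers the parameters of generic deep decoders from their values on all soft prompts. Our results use only supported hard prompts, require no genericity, and give a separate answer for each instruction.

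**The algebraic tools are classical.** Expanding letters as $1+X$ is due to Magnus (1935), and Pin and Silva (2014) develop Newton series on words. Spanning is the basis-path condition of McCabe (1976). Proposition 4.1(c) is a characteristic-zero analogue of the closure computation of Margolis, Sapir and Weil (2001). Yang et al. (2026) iterate bounded integer counters, in a related way, to decide which regular languages lie in C-RASP. The sum in Lemma B.5 is the fractional sum of Müller and Schleicher (2010), and Lemma B.6 is a uniqueness statement of Carlson–Watson type.

## B Proof of Section 3

Constants $C,c>0$ may change from line to line. Unless stated otherwise, they depend only on the network, the vocabularies, $I$ and $k$. The *mass* of a polynomial is the sum of the absolute values of its coefficients.

### B.1 Interactions after a long prefix

Put $\tau=n^{-1/(d+1)}$. By Dirichlet's simultaneous approximation theorem, there are a positive multiple $P$ of $m$ and a real vector $\beta$ such that
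$$\beta\equiv P\theta\pmod{2\pi},\qquad P\le Cn\tau,\qquad|\beta|\le C\tau .$$
When $d=0$, take a fixed common period $P$ and $\beta=0$.

Let $\Xi=(\mathcal V\times[L])\cup\{\omega\}$, and call the letters other than $\omega$ *ordinary*. Identify an instruction prefix $a_1\cdots a_s$ with the word $(a_1,1)\cdots(a_s,s)$. The letter $\omega$ stands for a filler, namely the last $P-L$ tokens of a fixed string of $P/m$ supported slots.

Take any prompt $z$ and mark $r$ of its slots after the first $n$. Let the $\nu$-th marked instruction occupy positions $j_\nu+1,\dots,j_\nu+L$. Given $v_1,\dots,v_r\in\Xi^*$, replace that instruction by $v_\nu$ and assign *nominal positions* as follows.

- A letter $(a,s)$ of $v_\nu$ is the token $a$ at nominal position $j_\nu+s$.
- A filler in $v_\nu$ has nominal positions $j_\nu+L+1,\dots,j_\nu+P$.
- All other tokens keep their positions in $z$.

Run (1) on this sequence, giving a token of nominal position $j$ the phase $j\theta+\kappa\beta$, where $\kappa$ counts the fillers lying entirely before it. Call the output $\Lambda(v_1,\dots,v_r)$.

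The original instructions give $\Lambda=F(z)$. If every $v_\nu$ lies in $(I\omega)^*I$, the true position of each token is $j+\kappa P$, so $\Lambda$ is the value of $F$ on an actual prompt. That prompt lies in $\mathcal D$ if all unmarked slots are supported.

Extend $\Lambda$ multilinearly. Linear combinations of words are the same as noncommutative polynomials in the variables $X_\xi=\xi-1$. Monomials and degrees refer to these variables.

**Lemma B.1.** *There are $c_0,C>0$, independent of $z$, $n$ and $r$, with the following property. Let $\mu_1,\dots,\mu_r$ be monomials whose letters, listed together, are $\xi_1,\dots,\xi_q$. If radii $\rho_l\ge2$ satisfy*
$$\sum_{\xi_l\ne\omega}\rho_l/n+\sum_{\xi_l=\omega}\rho_l\tau\le c_0,\tag{3}$$
*then $|\Lambda(\mu_1,\dots,\mu_r)|\le C\prod_l(2/\rho_l)$.*

*Proof.* Let $\mathcal K_0$ be the convex hull of the values of $e$ at real phases, and let $\mathcal K_\ell$ be the convex hull of $\Phi_\ell(\mathcal K_{\ell-1}\times\mathcal K_{\ell-1})$. These sets are compact.

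We first record a perturbation estimate. Suppose a complex query and $J$ complex keys lie within $\eta$ of $\mathcal K_{\ell-1}$, and terms of size $O(\eta J)$ are added to the numerator and denominator in (1). Moving the states to their nearest points of $\mathcal K_{\ell-1}$ and dropping the added terms changes both by $O(\eta J)$. The resulting denominator is at least $cJ$, and the resulting quotient lies in $\mathcal K_{\ell-1}$. The map $\Phi_\ell$ extends holomorphically near $\mathcal K_{\ell-1}\times\mathcal K_{\ell-1}$. So for small $\eta$, the next state is holomorphic in these data and lies within $O(\eta)$ of $\mathcal K_\ell$, uniformly in $J$.

Now insert all the letters $\xi_l$. In every attention numerator and denominator, multiply the terms contributed by the tokens of $\xi_l$ by a complex weight $\lambda_l$. Replace $\kappa$ by the sum of the weights of the preceding fillers. Call the output $g(\lambda)$. For $\lambda\in\{0,1\}^q$, it equals the value of $\Lambda$ after deleting the letters of weight zero.

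If $|\lambda_l|\le\rho_l$, then by (3) the inserted tokens have total absolute weight $O(c_0n)$, and the phases have imaginary parts $O(c_0)$. Every affected token sees at least $n$ keys of fixed weight one. Applying the perturbation estimate layer by layer, with $\eta=O(c_0)$, shows that $g$ is holomorphic and bounded by $C$ on this polydisc. Finally,
$$\Lambda(\mu_1,\dots,\mu_r)=\sum_{\lambda\in\{0,1\}^q}(-1)^{q-|\lambda|}g(\lambda)=\int_{[0,1]^q}\partial_1\cdots\partial_q\,g .$$
Cauchy's estimate with radii $\rho_l-1\ge\rho_l/2$ completes the proof. ∎

### B.2 Replacing an instruction by supported words

**Lemma B.2.** *Let $\operatorname{ord}(\tilde\imath)\ge k$ and $K\ge1$. There is a linear combination $\sigma$ of words in $(I\omega)^*I$ such that every monomial of $\tilde\imath-\sigma$ has at least $k$ ordinary letters or at least $K$ letters in total.*

*Proof.* Let $\mathbb A_k$ be the algebra of noncommutative polynomials in the ordinary $X_\xi$, modulo monomials of degree at least $k$. Words are invertible in $\mathbb A_k$. Consider the right ideal $\mathcal J_k=\sum_{i\in I}(i-i_0)\mathbb A_k$.

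*Step 1: $\tilde\imath-i_0\in\mathcal J_k$.* We claim that a linear functional $Q$ on $\mathbb A_k$ vanishing on $\mathcal J_k$ restricts to a counter of degree $k-1$. For $k=1$, it is constant on words. For $k>1$, it is constant on $I$, and
$$Q(pa)-Q(p)=Q(pX_{(a,|p|+1)}).$$
The map $u\mapsto Q(uX_\xi)$ is a functional on $\mathbb A_{k-1}$ vanishing on $\mathcal J_{k-1}$, so the claim follows by induction. Since $\operatorname{ord}(\tilde\imath)\ge k$, every such $Q$ vanishes at $\tilde\imath-i_0$. This proves Step 1.

*Step 2: passing to a Lie algebra.* Put $g=\tilde\imath\,i_0^{-1}$ and $g_i=i\,i_0^{-1}$. The elements $\log\xi$ are also free generators of the truncated algebra, and we grade $\mathbb A_k$ by them in this step. Let $\mathfrak g$ be the Lie algebra they generate. By the Baker–Campbell–Hausdorff formula, $\log g$ and all $\log g_i$ lie in $\mathfrak g$.

Let $\mathfrak h$ be the Lie subalgebra generated by the $\log g_i$. Since $i-i_0=(g_i-1)i_0\in(\log g_i)\mathbb A_k$, we have $\mathcal J_k\subseteq\mathfrak h\mathbb A_k$. Step 1 gives $g-1\in\mathfrak h\mathbb A_k$, and hence $\log g\in\mathfrak g\cap\mathfrak h\mathbb A_k$.

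*Step 3: $\mathfrak g\cap\mathfrak h\mathbb A_k=\mathfrak h$.* We use the Poincaré–Birkhoff–Witt theorem: the nondecreasing products of an ordered basis of the free Lie algebra form a basis of the free associative algebra (Reutenauer, 1993).

Choose a basis of $\mathfrak h$ whose lowest homogeneous parts are linearly independent. Append homogeneous elements so that all the lowest parts form a basis of $\mathfrak g$, and place the elements of $\mathfrak h$ first. The ordered products whose lowest degrees sum to less than $k$ form a basis of $\mathbb A_k$, because their lowest parts do. All other ordered products vanish.

Reordering factors within $\mathfrak h$ shows that $\mathfrak h\mathbb A_k$ is spanned by the basis products that begin with an element of $\mathfrak h$. The space $\mathfrak g$ is spanned by the products with a single factor. Their intersection is $\mathfrak h$.

*Step 4: removing inverses.* We now have $\log g\in\mathfrak h$, so $g$ is a polynomial $\Psi$ in the $g_i$ within $\mathbb A_k$. As a formal power series, $\tilde\imath-\Psi(g_i:i\in I)\,i_0$ therefore has only ordinary monomials of degree at least $k$.

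Write $g_i=(i\omega)(i_0\omega)^{-1}$ and replace $(i_0\omega)^{-1}$ by $\sum_{j<K}(1-i_0\omega)^j$. This changes only terms of degree at least $K$, and turns $\Psi\,i_0$ into the required $\sigma$. ∎

### B.3 Proof of Theorem 3.1(a)

The case $r=0$ is trivial. Otherwise mark the unsupported instructions $\tilde\imath_1,\dots,\tilde\imath_r$, and take $\sigma_\nu$ from Lemma B.2 with $K=(d+1)k$. These polynomials have constant term one and come from a finite list independent of $n$.

Expand $\Lambda(\sigma_1,\dots,\sigma_r)$ into words. This gives values of $F$ on supported prompts with at most $CrP\le Crn\tau\le n$ added slots, provided $c$ is small. Hence $|\Lambda(\sigma_1,\dots,\sigma_r)|\le C^r\varepsilon$. Moreover,
$$F(z)-\Lambda(\sigma_1,\dots,\sigma_r)=\sum_{\nu=1}^r\Lambda(\sigma_1,\dots,\sigma_{\nu-1},\ \tilde\imath_\nu-\sigma_\nu,\ \tilde\imath_{\nu+1},\dots,\tilde\imath_r).$$

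Expand one summand into monomials. A monomial of $\tilde\imath_\nu-\sigma_\nu$ has bounded degree. Give its ordinary letters radius $c_1n$ and its fillers radius $c_1/\tau$, with $c_1$ small enough to use at most half of the budget (3). Since $1/n\le\tau$ and $\tau^K=n^{-k}$, the product of the factors $2/\rho_l$ over these letters is at most $Cn^{-k}$ in both cases of Lemma B.2.

The other arguments have total degree $j\le Cr$. If $j\ge1$, give each of their letters radius $c_0/(2j\tau)$. All radii are at least two when $r\tau\le c$. The masses of the homogeneous parts of each argument are bounded by the Taylor coefficients of $e^{Cx}$. So the terms of total degree $j$ have mass at most $(Cr)^j/j!$. By Lemma B.1, the summand is at most
$$Cn^{-k}\sum_{j\ge0}\frac{(Cr)^j(Cj\tau)^j}{j!}\le Cn^{-k}\sum_{j\ge0}(Cr\tau)^j\le Cn^{-k}.$$
Summing over $\nu$ proves the claim. ∎

### B.4 Proof of Theorem 3.1(b)

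Put $w_J=1/(mJ+1)$.

**Lemma B.3.** *For each counter $Q$ of degree $k\ge1$, there is a periodic network $G$ with polynomial maps $\Phi_\ell$ such that*
$$G(z)=w_{N+1}\sum_{J=1}^{N+1}w_J^{\,k-1}\big(Q(i_J)-Q(i_0)\big)\tag{4}$$
*whenever all instructions of $z$ have order at least $k$. The sum may also be restricted to any fixed residue class of $J$.*

*Proof.* Write a position as $j=m(J-1)+s$ with $1\le s\le m$. Every function of $s$ and the current token is available in a periodic embedding. Give the start token the attention logit $\log(m-s+1)$, and give all other keys the logit $0$. The denominator is then $mJ+1$, which is constant within the slot.

Attending to the indicator of the start token yields $(m-s+1)w_J$, and hence $w_J$. For any feature $v$ that is zero at the start token, the same attention pattern yields $w_J\sum_{l\le j}v_l$, and hence $w_J\sum_{l<j}v_l$.

We claim that for every counter $R$ of degree $q<k$, a network computes $w_J^{\,q}R(p)$ at offsets $s\le L+1$, where $p$ consists of the first $s-1$ tokens of the slot. This is trivial for $q=0$.

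Let $R$ have degree $q$ with $1\le q\le k$, and put $\gamma=(R(i_0)-R(\emptyset))/L$. By induction we can compute
$$v_j=w_J^{\,q-1}\big(R_{s-1,z_j}(p)-\gamma\big)\quad\text{if }s\le L,\qquad v_j=0\quad\text{otherwise}.$$
By (2), these values sum to $w_J^{\,q-1}(R(i_J)-R(i_0))$ over the instruction of slot $J$.

If $q<k$, every completed instruction contributes zero. Thus
$$w_J\sum_{l<j}v_l=w_J^{\,q}\big(R(p)-R(\emptyset)-\gamma(s-1)\big),$$
and adding back the known terms proves the claim. For $q=k$ and $R=Q$, the same sum at the last position is (4). To select a residue class, multiply $v_j$ in this last step by its periodic indicator. ∎

Choose $Q$ of degree $k$ with $Q(\tilde\imath)\ne Q(i_0)$. Then $G$ vanishes on $\mathcal D$. On the prompts of part (b), (4) has $r$ nonzero terms of the same sign, each of size at least $cn^{-k}$. ∎

**The other tasks.** To obtain a witness that also vanishes on single-instruction prompts and on the prompts of every other task, multiply $G$ by the network
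$$w_{N+1}\big(\#\{\text{instruction tokens}\}-L\big)\prod_{t\ne t^*}\Big\|w_{N+1}\sum_{J\le N}\big(\mathbf 1_{f_t(x_J)}-\mathbf 1_{y_J}\big)\Big\|^2 .$$
Since $f_t\ne f_{t^*}$, this factor has a positive limit whenever the empirical input distribution converges to a point outside a finite union of proper subspaces. The rates are therefore sharp even under agreement on the whole pretraining support.

### B.5 Proof of Theorem 3.3

The second claim follows from (4) with $k=1$. We prove the first in three steps.

*A small fraction of unsupported slots.* If $\operatorname{ord}(\tilde\imath)\ge2$, some affine combination $\sigma$ of supported instructions has the same one-hot encoding as $\tilde\imath$. Then $\tilde\imath-\sigma$ has only monomials of degree at least two, and no filler occurs. The argument of B.3 therefore applies with $\tau$ replaced by $1/n$, for every $d$. It gives
$$|F(z)|\le Cr/n^2\tag{5}$$
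for prompts with $r\le cn$ such instructions, all after the first $n$ slots.

*Continuation in the fraction.* Take any sequence of prompts $z_N$ as in the theorem. Fix $\delta\in(0,1/2)$ and put $n=\lceil\delta N\rceil$. Replace the first $n$ instructions by $i_0$. Independently keep each later instruction with probability $x$, and otherwise replace it by $i_0$. The expected value of $F$ is a polynomial $f_N(x)$. By (5), the boundedness of $F$ and the law of large numbers, $f_N(x)\to0$ for $0\le x<c\delta/2$.

For $x\in[0,1]$ and $j\ge1$, the derivative $f_N^{(j)}(x)$ is a sum of at most $N^j$ averages of terms $\Lambda(\tilde\imath_1-i_0,\dots,\tilde\imath_j-i_0)$. Each such term expands into monomials of total degree between $j$ and $Lj$, with mass at most $C^j$. If $c_0n/(Lj)\ge2$, Lemma B.1 with this common radius bounds the term by $(Cj/n)^j$. Otherwise the trivial bound $C2^j$ gives the same estimate. Hence
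$$|f_N^{(j)}(x)|\le(C/\delta)^j\,j!\qquad(0\le x\le1).$$
The $f_N$ are thus uniformly bounded on a connected complex neighborhood of $[0,1]$. Every subsequential limit is holomorphic and vanishes on an interval, so $f_N(1)\to0$.

*Restoring the first $n$ instructions.* Let $\Delta_j^\ell$ be the norm of the resulting change in $h_j^\ell$. All states lie in compact sets, so (1) gives
$$\Delta_j^\ell\le C\Big(\Delta_j^{\ell-1}+\frac1{j+1}\sum_{l\le j}\Delta_l^{\ell-1}\Big).$$
The bound $\Delta_j^\ell\le C_\ell\sqrt{n/(j+1)}$ holds at layer zero and is preserved by this recursion. Therefore $\limsup_N|F(z_N)|\le C\sqrt\delta$. Let $\delta\to0$. ∎

### B.6 Proof of Theorem 3.4

Suppose first that the least order $k$ of an instruction in $z$ is finite. Apply Lemma B.3 to a counter of degree $k$ that separates such an instruction from $I$. Restrict the sum to the residue class of its slot modulo $N+1$. The resulting network vanishes on $\mathcal D$ and not at $z$.

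The converse uses three lemmas.

**Lemma B.4.** *Let $\operatorname{ord}(\tilde\imath)=\infty$. For every $K\ge1$ there is a linear combination $\sigma$ of words in $(I\omega)^*I$ such that $\tilde\imath-\sigma$ has mass at most $C^K$ and only monomials of degree between $K$ and $CK$. The constant $C$ does not depend on $K$.*

*Proof.* By Proposition 4.1(c), $\tilde\imath$ is a word of a lattice spanned by $I$. Spanning implies that every edge lies on a supported path. For each vertex $v$, choose a prefix $\alpha_v$ of a supported instruction that ends at $v$, taking $i_0$ at the sink.

For an edge $e$ from $u$ to $v$ with letter $\xi$, define the power series $Z_e=\alpha_u\xi\alpha_v^{-1}-1$. Along a path labeled $p$ from the source to $v$, the ordered product telescopes:
$$\prod_e(1+Z_e)=p\,\alpha_v^{-1}.\tag{6}$$
Write $\equiv$ for equality up to a polynomial in the $Z_e$ whose terms all have degree at least two. By (6), with $g_i=i\,i_0^{-1}$,
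$$\sum_e\chi(\alpha_v)_eZ_e\equiv0,\qquad\sum_e\chi(i)_eZ_e\equiv g_i-1\quad(i\in I).$$
The vector $\chi(\alpha_u)+\mathbf 1_e-\chi(\alpha_v)$ is a difference of the vectors of two source–sink paths. By spanning, it equals $\sum_ic_{e,i}\chi(i)$ for some reals $c_{e,i}$. Hence
$$Z_e=\sum_{i\in I}c_{e,i}(g_i-1)+H_e(Z),\tag{7}$$
where $H_e$ is a polynomial without constant or linear terms. This system determines its solution without constant term uniquely, degree by degree.

Take free noncommuting variables $y_i$, and replace $g_i$ in (7) by $(1+y_i)(1+y_{i_0})^{-1}$. Work in the Banach algebra of series with norm $\sum|\text{coefficient}|\,\varrho^{\text{degree}}$. For small $\varrho$, the contraction principle gives a solution $(\psi_e)$ without constant term. Substituting $y_i=i\omega-1$ recovers (7), and therefore sends $\psi_e$ to $Z_e$.

By (6), $\tilde\imath=\Psi(i\omega-1:i\in I)\,i_0$, where the series $\Psi=\prod_e(1+\psi_e)$, taken along the path of $\tilde\imath$, has finite norm. Its part of degree $j$ has mass at most $C\varrho^{-j}$. Each $i\omega-1$ has degree $L+1$, mass below $2^{L+1}$ and no constant term. Keeping the terms of $\Psi$ of degree below $K$ gives $\sigma$. ∎

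For $R\ge1$, let $S_R=\{\zeta:|\arg(\zeta-R)|<3\pi/4\}$. Call an open set $\Omega\subseteq\mathbb C$ *tame* if its complement is countable, it contains the nonnegative integers and some $S_R$, and $\Omega+1\subseteq\Omega$. Any open set with countable complement is connected.

**Lemma B.5.** *Let $F$ be periodic and root-free, and let $b$ be a nonempty word with $|b|\theta\equiv0\pmod{2\pi}$. Then $j\mapsto F(b^jz)$ extends holomorphically to a tame set and is bounded on some $S_R$.*

*Proof.* Constants may depend on $b$ and $z$. For $v\in\{b,z\}$, let $h_{v,s}(j)$ be the state, at a given layer, of the $s$-th token of the final factor of $b^jv$. We show by induction on the layer that these functions extend to a common tame set $\Omega$, with
$$h_{v,s}(\zeta)=h_{v,s}(\infty)+O(|\zeta|^{-1/2})\ \text{ on some }S_R,\qquad h_{v,s}(\infty)\text{ real}.\tag{8}$$
At layer zero they are constant, by periodicity.

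For the next layer, put $E(q,h)=e^{q^\top Ah}(1,h)$ and $\varphi(\zeta,q)=\sum_sE(q,h_{b,s}(\zeta))$. Define
$$U(\zeta,q)=\zeta\,\varphi(\infty,q)+\sum_{l\ge0}\big(\varphi(l,q)-\varphi(\zeta+l,q)\big).$$
The following estimates are uniform for bounded $q$. By (8) and Cauchy's estimate, $\partial_\zeta\varphi=O(|\zeta|^{-3/2})$ for large $\zeta$ with $|\arg\zeta|\le\pi/4$. The terms with $l\ge4|\zeta|+C$ are therefore $O(|\zeta|\,l^{-3/2})$. So $U$ is holomorphic in $\zeta\in\Omega$ and in $q$. At integers it telescopes to $U(j,q)=\sum_{l<j}\varphi(l,q)$.

On $S_R$ we have $|\zeta+l|\ge|\zeta|/\sqrt2$. By (8), the terms with $l<4|\zeta|+C$ sum to $O(|\zeta|^{1/2})$, and so do the later ones. Thus $U=\zeta\varphi(\infty,q)+O(|\zeta|^{1/2})$ on $S_R$.

The attention denominator and numerator of the token $(v,s)$ extend as
$$E(q,h_{\rm start})+U(\zeta,q)+\sum_{s'\le s}E(q,h_{v,s'}(\zeta)),\qquad q=h_{v,s}(\zeta).$$
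After division by $\zeta$, this is $\varphi(\infty,h_{v,s}(\infty))+O(|\zeta|^{-1/2})$. The limit is real and has positive first coordinate.

Now form the attention quotient and evaluate the formula for $\Phi_\ell$. Each denominator encountered is nonzero at the nonnegative integers and far out in the sector, because its inputs there are real or converge to real values. Its zeros therefore form a countable, relatively closed set.

Removing these sets in turn leaves an open set $\Omega'$ with countable complement. It contains the nonnegative integers and a sector $S_{R'}$ on which (8) holds for the new layer. The set $\{\zeta:\zeta+l\in\Omega'\text{ for all integers }l\ge0\}$ is open, since $\zeta+l\in S_{R'}$ for large $l$, locally uniformly in $\zeta$. It is therefore tame. ∎

**Lemma B.6.** *Let $f$ be bounded and holomorphic on $S_R$, with $|f(j)|\le e^{-aj}$ for some $a>0$ and all large integers $j$. Then $f=0$.*

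*Proof.* Use the coordinate $u=(\zeta-R)^{2/3}$, which maps $S_R$ onto the right half-plane. For large $J$, let $u_0,\dots,u_q$ be the images of $J,\dots,J+q$, where $q=\lfloor\gamma J\rfloor$ and $0<\gamma<1$. Put
$$B(u)=\prod_{l=0}^q\frac{u-u_l}{u+u_l},$$
and let $B_l$ be the same product without its $l$-th factor. These products have modulus at most one on the half-plane. Since $|u_l-u_{l'}|/(u_l+u_{l'})\ge c|l-l'|/J$,
$$\sum_l\frac1{|B_l(u_l)|}\le\frac{(2J/c)^q}{q!}\le(C/\gamma)^{\gamma J}.$$
Choose $\gamma$ so small that this is at most $e^{aJ/2}$. Then the interpolant $g=\sum_lf(u_l)B_l/B_l(u_l)$ has supremum at most $e^{-aJ/2}$.

The bounded function $f-g$ vanishes at every $u_l$, so $|f-g|\le C|B|$ by the Schwarz lemma. For fixed $u>0$ and large $J$,
$$|B(u)|\le\prod_l(1-u/u_l)\le\exp(-cuJ^{1/3}).$$
Letting $J\to\infty$ gives $f(u)=0$ for all $u>0$, and hence $f=0$. ∎

*Completion of the proof.* Let $F$ be periodic and root-free and vanish on $\mathcal D$. Let all instructions of $z$ have infinite order. Constants may now depend on $z$. Choose a string $b$ of supported slots whose length is the period $P$, and put $f(j)=F(b^jz)$.

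In $b^jz$, mark the slots of $z$. They follow $n=jP/m$ supported slots. Replace each marked instruction by its polynomial $\sigma$ from Lemma B.4. The resulting value of $\Lambda$ is zero, because $F$ vanishes on $\mathcal D$.

By the telescoping identity of B.3, $f(j)$ is a combination, of mass at most $C^K$, of values of $\Lambda$ on monomials of total degree between $K$ and $CK$. Here $\tau=1/n$, so Lemma B.1 with common radius $cn/K$ gives $|f(j)|\le(CK/n)^K$ whenever that radius is at least two. Taking $K$ to be a small fixed fraction of $n$, rounded down, shows that $f(j)$ decays exponentially.

By Lemmas B.5 and B.6, the extension of $f$ vanishes on a sector, and hence on its connected domain. In particular, $F(z)=f(0)=0$. ∎

## C Proof of Section 4

### C.1 Proof of Proposition 4.1

**(a)** Restrict all counters to the tree of prefixes of $I\cup\{\tilde\imath\}$, which has at most $1+L(|I|+1)$ nodes. Let $W_k$ be the space of restrictions of counters of degree $k$. By (2), $W_k$ is obtained by choosing an initial value and increments in $W_{k-1}$, summing along the tree, and imposing constancy on $I$. This is a linear-algebra computation of polynomial size.

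The rule does not depend on $k$. So the increasing chain $W_0\subseteq W_1\subseteq\cdots$ is constant after its first repetition, and it has at most $L(|I|+1)$ strict increases.

**(b)** Let $[u]$ denote the binary expansion of $u$ with $h=\lceil\log_2(k+2)\rceil$ digits. Put
$$I=\{[u]\,a\,b\,[u+a+b]:\ u\ge0,\ a,b\in\{0,1\},\ u+a<k\},\qquad\tilde\imath=[k-1]\,1\,0\,[k].$$
Let $T(p)$ be the running total that adds the place values of the first block, adds $a$ and $b$, and subtracts the place values of the last block. It vanishes on $I$, so it is a counter of degree one.

For the upper bound, take $Q(\emptyset)=0$ and let $Q_{h,1}=\binom{T}{k-1}$ be the only nonzero increment. Then $Q=0$ on $I$ and $Q(\tilde\imath)=1$. Thus $\operatorname{ord}(\tilde\imath)\le k$.

For the lower bound, let $I'=I\cup\{\tilde\imath\}$. Two prefixes of words in $I'$ with the same length and the same $T$ have a common completion in $I'$. Indeed, up to length $h$ they are equal. At length $h+1$, the completion $0[T]$ works. At later lengths, $T$ determines the remaining digits.

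We show by induction on $j<k$ that every counter $Q$ of degree $j$ has three properties:

1. It is constant on $I'$.
2. On prefixes of words in $I'$, it depends only on the length and on $T$.
3. At each of the lengths $h$ and $h+1$, it is a polynomial of degree at most $j$ in $T$.

The case $j=0$ is clear. For $j\ge1$, the increments are functions $\lambda_{s,a}(T)$, which are polynomials of degree at most $j-1$ for $s\in\{h,h+1\}$. For $0\le u<k$,
$$Q([u]10[u+1])-Q([u]01[u+1])=\lambda_{h,1}(u)+\lambda_{h+1,0}(u+1)-\lambda_{h,0}(u)-\lambda_{h+1,1}(u).$$
The right side has degree at most $k-2$ and vanishes for $u=0,\dots,k-2$. It therefore vanishes at $u=k-1$, which proves property 1.

Subtracting the increments along a common completion proves property 2. Write $Q_s(T)$ for the value at length $s$. Property 3 follows from
$$Q_{h+1}(u+1)-Q_{h+1}(u)=\lambda_{h,1}(u)-\lambda_{h,0}(u),\qquad Q_h(u)=Q_{h+1}(u)-\lambda_{h,0}(u),$$
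valid for $0\le u<k$. By property 1, $\operatorname{ord}(\tilde\imath)\ge k$.

**(c)** Let $I$ span a lattice. We show by induction on the degree that every counter is constant on its words and, on their prefixes, depends only on the vertex reached. By the induction hypothesis, the increments are edge weights. Their total is constant on $I$, hence on all words. Two prefixes ending at the same vertex have a common completion, so they have the same value. Thus all words have infinite order.

Conversely, let $\widehat I$ be the set of instructions of infinite order. Identify two prefixes of its words if they have the same length and all counters agree on them. By (2), agreement of all counters is preserved when the same token is appended. All of $\widehat I$ forms one class. The classes therefore form a lattice whose words are exactly $\widehat I$.

Counters form an algebra that contains the constants and separates the vertices of each layer. So every function on a layer is the restriction of a counter, and any edge weights can be realized as the increments in (2). If their total is constant on $I$, the resulting function is a counter, and so is constant on $\widehat I$. Hence $I$ spans this lattice. ∎

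### C.2 Proof of Corollary 4.2

Regard traces as instructions and the two separators as the only input–output pair. All traces form a lattice with a vertex $(s,x)$ for the state $x$ before step $s$, an intermediate vertex for each choice $(s,x,t)$, and all final states merged into the sink.

Take edge weights whose total is $c$ on every trace of $\Pi$. Since the subtasks are bijective, each $(s,x)$ lies on exactly one trace of the reference plan. Let $\phi(s,x)$ be the weight accumulated up to that vertex, and put $\phi(K,\cdot)=c$.

Consider the trace that uses subtask $t$ at $(s,x)$ and otherwise follows the reference plan. Its total is $c$, so this step has weight $\phi(s+1,f_t(x))-\phi(s,x)$. The weights therefore telescope to $c$ on every trace. By Proposition 4.1(c), all traces have infinite order.

Apply Theorem 3.4 to the network that averages $\sum_y(M(y\mid\cdot)-M'(y\mid\cdot))^2$ over all prefixes of its input. It vanishes on the supported contexts, and hence on all contexts. ∎

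## D Limitations

The results concern what the support forces. A determined prediction is correct only if some network in the class is correct on both the supported prompts and the test prompt.

The proofs use global softmax attention, analytic components and a support in which instructions vary within a prompt. They do not cover ReLU layers, sliding windows or logits scaled with the context length. The constants may be very large, and we have run no experiments.

Theorem 3.3 gives no rate. For normalized networks or nonperiodic positions, Theorem 3.1 gives decay faster than every power at infinite order, but we do not know whether the exact conclusion of Theorem 3.4 holds.
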